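# How Many Candidates Should Go Online: The Limits of Satisfactory-Region Sampling for Concave Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A model tuned on an offline metric need not be the best model online, so developers often promote several candidates to an online test. Komiyama et al. (2022) showed that $C_{\mathrm{model}}\log(1/\delta)$ uniform draws from a superlevel set of the offline metric include an improvement over the baseline with probability $1-\delta$. Their constant depends on the unknown online metric, and the threshold is left free.

We study how far this guarantee can be improved when both metrics are concave on a $d$-dimensional convex body, their difference varies by at most $\varepsilon$, and the best model beats the baseline by at least $r\varepsilon$, with $0<r<1$. We prove that $\lceil r^{-(d+1)}\log(1/\delta)\rceil$ independent draws from an explicit Gibbs distribution suffice. In the worst case every design, however diverse, needs $c\,r^{-d}\log(1/\delta)$ candidates whenever $\log 2\le\log(1/\delta)\le 1+(1-r)d$. Uniform sampling above a single threshold is exponentially worse in the worst case. With the best threshold, its guaranteed success probability per draw is $(r/(1+\theta))^d$ up to a factor of 9, where $\theta\in(0,1)$ solves $(1-\theta)^2=r(1+\theta)$.

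## 1 Introduction

Hyperparameters are usually chosen with a validation metric, while the resulting model is judged by a different metric after deployment. One response to this mismatch is to carry $K$ models into an online test and deploy the winner. The test can only be as good as the list it receives. In a recent field study, Lee et al. (2026) found that the choice of list mattered more for identifying a winner than the rule used to allocate traffic.

Komiyama et al. (2022) formalized this two-phase process. They define a *satisfactory region*, on which the offline metric is at least a threshold $\tau$, and spread the candidates over it. Their Theorem 1 bounds the number of independent uniform candidates needed to include an improvement. They note that its constant cannot be known in advance. As open directions they list the role of $\tau$, the effect of dependent candidates, and the magnitude of the improvement.

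Such questions require a quantitative link between the two metrics. We use a uniform bound on their discrepancy, as in multi-fidelity optimization (Kandasamy et al., 2016), together with concavity. No Lipschitz constant or length scale is needed.

Several earlier results are close to this setting. Without an offline metric, a homothety argument shows that a uniform point is within a fraction $r$ of the range of a concave function from its maximum with probability at least $r^d$ (see Patel et al., 1989). Applying that argument to the set of all points that could be optimal online gives $(r/2)^d$ in our setting.

Gibbs distributions are a standard tool for concave maximization (Kalai & Vempala, 2006), including with an inexact oracle (Belloni et al., 2015; Risteski & Li, 2016). Those works return one point and need the oracle error to be smaller than the target accuracy. Here the error is larger than the target, and the list has to make up the difference. Bubeck & Eldan (2016) also build a distribution from a known convex function to probe an unknown one. Their goal is to detect a discrepancy, which does not require sampling a near-optimal point.

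In this article we prove three results under the assumptions above.

1. Redrawing the threshold for each candidate gives success probability at least $r^{d+1}$ per draw (Theorem 1).
2. In the worst case, no design can reduce the resulting list size by more than a factor $O(\min\{1/r,\sqrt d\})$, as long as $\log2\le\log(1/\delta)\le1+(1-r)d$ (Theorem 2).
3. Uniform sampling above one threshold loses an exponential factor in the worst case. We find its exact base and a threshold that attains it (Theorem 3).

## 2 Two-phase development with a bounded offline/online gap

Let $\mathcal X\subset\mathbb R^d$ be the search space, $\tilde y$ the offline metric, $y$ the online metric, and $y_0$ the online performance of the baseline. Write $y^*=\max y$ and

$$\mathcal S_\tau=\{x\in\mathcal X:\tilde y(x)\ge\tau\}.$$

### 2.1 Offline development phase

A *design* is a random list $x_1,\dots,x_K\in\mathcal X$. Its law may depend on $\mathcal X$, on the whole function $\tilde y$, on $y_0$, and on the parameters $\varepsilon$ and $D$ introduced below. It may not depend on $y$. The candidates may depend on each other arbitrarily, so constraint active search followed by any subselection is a design. A design *fails* if $\max_k y(x_k)\le y_0$.

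We count candidates and do not charge for evaluations of $\tilde y$. Our upper bound uses the following design.

**Algorithm 1** Sampling with a fresh threshold for each candidate

```
Require: offline metric ỹ, list size K, inverse temperature β.
  for k = 1, ..., K do
      Draw τ_k from the density proportional to exp(βτ) Vol(S_τ).
      Draw x_k uniformly from S_{τ_k}.
  end for
  Output x_1, ..., x_K.
```

Integrating over the threshold shows that the candidates are independent, with the Gibbs density proportional to $e^{\beta\tilde y(x)}$.

### 2.2 Online development phase

The online phase collects $T$ noisy observations of the candidates and deploys one of them. If the design has failed, no online algorithm can improve on the baseline. Our lower bounds on $K$ therefore hold for every $T$. Remark 6 gives a sufficient online budget for Algorithm 1.

## 3 Theoretical analysis

All results use the following three assumptions. The letters $c$ and $C$ denote positive absolute constants, which we have not optimized.

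**Assumption 1.** (Concavity) The set $\mathcal X$ is compact and convex with nonempty interior. The functions $y$ and $\tilde y$ are bounded, upper semicontinuous and concave.

**Assumption 2.** (Bounded gap) $\sup(y-\tilde y)-\inf(y-\tilde y)\le\varepsilon$.

**Assumption 3.** (Margin of improvement) $y^*\ge y_0+D$, where $r:=D/\varepsilon\in(0,1)$.

Assumption 2 allows an unknown offset between the metrics. If $D>\varepsilon$, the offline maximizer already beats the baseline and no list is needed.

Given $(\mathcal X,\tilde y)$, we call $y$ *admissible* if these assumptions hold. Let $K^*(d,r,\delta)$ be the least $K$ such that every $(\mathcal X,\tilde y)$ in dimension $d$ has a design of size $K$ that fails with probability at most $\delta$ for each admissible $y$.

**Remark 1.** (Nonconcave offline metrics) Suppose that $\tilde y$ is merely continuous, and shift it so that $\tilde y\le y\le\tilde y+\varepsilon$. Its least concave majorant $f$ satisfies $f\le y\le f+\varepsilon$. All our upper bounds therefore apply with $f$ in place of $\tilde y$.

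### 3.1 The optimal number of candidates

**Theorem 1.** (Guarantee for Gibbs sampling) Let $\beta=(d+2)/(\varepsilon-D)$. For every admissible $y$, each candidate of Algorithm 1 satisfies

$$\mathbb P[y(x_k)>y^*-D]\ \ge\ p(d,r):=r^d\max\Big\{r,\frac1{28\sqrt d}\Big\}.$$

Consequently $K^*(d,r,\delta)\le\lceil\log(1/\delta)/p(d,r)\rceil$ for $0<\delta<1$.

The proof is in Appendix B. The unknown $C_{\mathrm{model}}$ is thus replaced by an explicit constant, at most $r^{-(d+1)}$. The next result shows that little more is possible.

**Theorem 2.** (Lower bound for all designs) For all $d\ge1$, $r\in(0,1)$ and $0<\delta\le1/2$,

$$K^*(d,r,\delta)\ \ge\ c\,r^{-d}\min\{\log(1/\delta),\ 1+(1-r)d\}.$$

This holds already when $\mathcal X$ is a simplex, $\tilde y$ is constant and $y$ is piecewise linear.

The proof is in Appendix C. When $r$ is bounded away from zero and $\log 2\le\log(1/\delta)\le1+(1-r)d$, the two theorems give

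$$K^*=\Theta\big(r^{-d}\log(1/\delta)\big).$$

**Remark 2.** (The value of diversity) Independent draws overlap, and one might expect a well-spread design to avoid the resulting factor $\log(1/\delta)$. In the instance of Theorem 2 it cannot, even for $\delta$ as small as $e^{-(1-r)d}$. Each online metric in that instance also satisfies the three assumptions of Komiyama et al. (2022), with a Lipschitz constant that depends on the metric.

**Remark 3.** (Relation to covering problems) In this instance, a list that never fails is essentially a covering of a simplex by reflected homothetic copies. Ambrus (2023) proved that the ratios of such copies sum to at least $d$, and arXiv:2612.33109 uses this to bound translative covering densities. Comparing volumes gives the base $(1-r)/r$. The base $1/r$ can be extracted from the volume formula for a difference of simplices (Rogers & Shephard, 1957), at a polynomial loss. Theorem 2 removes that loss and obtains the dependence on $\delta$ for randomized designs.

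Two complementary results are proved in Appendix D. The first shows that the factor $\sqrt d$ in Theorem 1 is necessary for small margins. The second shows that some restriction on $\delta$ in Theorem 2 is necessary.

**Proposition 1.** (Small margins) If $r\le1/d$, then $K^*(d,r,1/2)=\Theta(\sqrt d\,r^{-d})$.

**Proposition 2.** (Lists that never fail) $K^*(d,r,0)\le C\,d\log(2d/r)/p(d,r)$.

### 3.2 The price of a single threshold

Let $\theta\in(0,1)$ solve $(1-\theta)^2=r(1+\theta)$, and put $b=r/(1+\theta)$.

**Theorem 3.** (Best satisfactory region) Let $d\ge1$ and $r\in(0,1)$.

(a) Let $\tau=\max\tilde y-\theta\varepsilon$. For every $(\mathcal X,\tilde y)$ and every admissible $y$, a uniform point of $\mathcal S_\tau$ beats the baseline with probability at least $b^d$.

(b) There are a convex body $\mathcal X$, a linear $\tilde y$ and two admissible online metrics with the following property. For every $\tau<\max\tilde y$, under one of the two metrics, a uniform point of $\mathcal S_\tau$ beats the baseline with probability at most $9b^d$.

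The proof is in Appendix E. The two metrics in (b) penalize opposite mistakes. A low threshold dilutes the sample when the offline optimum is also the online optimum. A high threshold excludes most improvements when the online optimum looks mediocre offline.

**Remark 4.** (Dependent uniform candidates) In the instance of (b), a union bound shows that any design whose candidates are each uniform on one fixed $\mathcal S_\tau$ needs

$$K\ge\frac{1-\delta}{9}\,(1+\theta)^d\,r^{-d}.$$

The extra base $1+\theta$ tends to 2 as $r\to0$. Designs with nonuniform marginals, such as the mode of a determinantal process, are covered by Theorem 2 but not by this bound.

### 3.3 Implications for a given list size

In practice $K$ is often fixed first. Let $D_{\mathrm{opt}}(K)$ be the infimum of the margins $D<\varepsilon$ for which $K^*(d,D/\varepsilon,1/2)\le K$, or $\varepsilon$ if there is none. Define $D_{\mathrm{thr}}(K)$ in the same way, allowing only independent uniform draws from one satisfactory region of positive volume.

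**Corollary 1.** (Magnitude of improvement) As $d\to\infty$, uniformly in $K\ge2$,

$$D_{\mathrm{opt}}(K)=\varepsilon K^{-1/d}\Big(1+O\Big(\frac{\log d}{d}\Big)\Big),\qquad D_{\mathrm{thr}}(K)=\frac{2\varepsilon K^{-1/d}}{1+K^{-1/(2d)}}\Big(1+O\Big(\frac1d\Big)\Big).$$

The second value is attained by

$$\tau=\max\tilde y-\varepsilon\tanh\frac{\log K}{4d}.$$

The proof is in Appendix F.

**Remark 5.** (Short lists) If $\log K=o(d)$, then $D_{\mathrm{opt}}(K)=(1-o(1))\varepsilon$. In the worst case, such a list is asymptotically no better than deploying the offline maximizer.

**Remark 6.** (Online budget) Suppose the rewards are Bernoulli with means $y(x_k)$. Median elimination finds a $\Delta$-optimal arm among $K$ with probability at least $1-\delta$ using $O(K\Delta^{-2}\log(1/\delta))$ samples, for $\delta\le1/2$ (Even-Dar et al., 2006). Take $\Delta=D/(d+2)$ and apply Theorem 1 with margin $D-\Delta$, which lowers $p(d,r)$ by at most a factor $e$. Then

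$$K=\lceil e\log(1/\delta)/p(d,r)\rceil,\qquad T=O\big(Kd^2D^{-2}\log(1/\delta)\big)$$

suffice to deploy an improvement with probability at least $1-2\delta$.

## 4 Numerical illustration

Table 1 evaluates the formulas above and involves no simulation. The last two columns give $r^{d+1}/(9b^d)$, rounded down. In the instance of Theorem 3(b), Algorithm 1 improves the worst-case success probability per draw over every threshold by at least this factor.

**Table 1:** The cost of a single threshold.

| $r=D/\varepsilon$ | Threshold depth $\theta$ | Optimal base $1/r$ | Threshold base $1/b$ | $d=20$ | $d=40$ |
|---|---|---|---|---|---|
| 9/14 | 1/7 | 14/9 | 16/9 | 1 | 14 |
| 1/3 | 1/3 | 3 | 4 | 11 | 3,600 |
| 1/6 | 1/2 | 6 | 9 | 61 | 200,000 |

## 5 Conclusion

For concave metrics with a bounded gap, the worst-case number of online candidates grows exponentially in the dimension, with base exactly $\varepsilon/D$. Independent Gibbs draws attain this base, and uniform sampling from one satisfactory region does not. For fixed $r$ and in the confidence range of Theorem 2, dependence among the candidates improves the worst case by at most a constant factor.

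Some gaps remain. For $1/d\ll r\ll1$, our bounds on $K^*$ differ by a factor of order $\min\{1/r,\sqrt d\}$. For lists that never fail and fixed $r$, they differ by a factor of order $\log d$. We have also assumed that $\varepsilon$ is known and that offline evaluations are free. Finally, these are worst-case results, and diversity may well help on particular instances.

## References

Gergely Ambrus. A generalization of Bang's lemma. *Proceedings of the American Mathematical Society*, 151, 2023.

Alexandre Belloni, Tengyuan Liang, Hariharan Narayanan, and Alexander Rakhlin. Escaping the local minima via simulated annealing: Optimization of approximately convex functions. In *COLT*, 2015.

Sébastien Bubeck and Ronen Eldan. Multi-scale exploration of convex functions and bandit convex optimization. In *COLT*, 2016.

Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

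Donald P. Gaver and Peter A. W. Lewis. First-order autoregressive gamma sequences and point processes. *Advances in Applied Probability*, 12, 1980.

Adam Tauman Kalai and Santosh Vempala. Simulated annealing for convex optimization. *Mathematics of Operations Research*, 31, 2006.

Kirthevasan Kandasamy, Gautam Dasarathy, Junier Oliva, Jeff Schneider, and Barnabás Póczos. Gaussian process bandit optimisation with multi-fidelity evaluations. In *NeurIPS*, 2016.

Junpei Komiyama, Gustavo Malkomes, Bolong Cheng, and Michael McCourt. Bridging offline and online experimentation: Constraint active search for deployed performance optimization. *Transactions on Machine Learning Research*, 2022.

Kevin Lee, Benjamin Letham, Zhiyuan Jerry Lin, Elodie Samson, Eric Onofrey, Poppy Zhang, Shawndra Hill, and Eytan Bakshy. Offline-to-online creative optimization with generative models and adaptive testing. arXiv:2607.23696, 2026.

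*Lower bound for the translative covering density of a simplex.* arXiv:2612.33109, 2026.

Nitin R. Patel, Robert L. Smith, and Zelda B. Zabinsky. Pure adaptive search in Monte Carlo optimization. *Mathematical Programming*, 43, 1989.

Andrej Risteski and Yuanzhi Li. Algorithms and matching lower bounds for approximately-convex optimization. In *NeurIPS*, 2016.

C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 8, 1957.

Mark Rudelson and Roman Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015.

Sergio Verdú. The exponential distribution in information theory. *Problems of Information Transmission*, 32, 1996.

## A Normalization

Throughout the proofs we scale so that $\varepsilon=1$ and $D=r$, and we write $f=\tilde y$. In upper bounds we add a constant to $y$ and $y_0$ so that $f\le y\le f+1$, and $x^*$ denotes a maximizer of $y$.

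A point is *good* if $y(x)>y^*-r$. Good points beat the baseline. In lower bounds we construct concave functions with $f\le y\le f+1$. Shifting each so that its maximum is $y_0+r$ makes it admissible, and its good points are then exactly those that beat the baseline.

The set $\{y=y^*-r\}$ has volume zero, because concavity allows it to meet each ray from $x^*$ at most once.

For $a\in\mathcal X$ and $\lambda\in\mathbb R$, define

$$f^{a,\lambda}(x)=\max\{(1-t)\lambda+tf(z):\ x=(1-t)a+tz,\ z\in\mathcal X,\ t\in[0,1]\}.\tag{1}$$

This is the least concave function above $f$ whose value at $a$ is at least $\lambda$. It is bounded and upper semicontinuous, with maximum $\max\{\lambda,\max f\}$.

We write $\kappa_j$ for the volume of the unit ball of $\mathbb R^j$, with $\kappa_0=1$.

## B Proof of Theorem 1

Here $\beta=(d+2)/(1-r)$. Translate so that $x^*=0$, and add a common constant to $f$ and $y$ so that $y^*=1$. Then $f(0)\ge0$. By polar coordinates, it suffices to show that on each ray from $0$ the good points carry at least a share $p(d,r)$ of the measure $s^{d-1}e^{\beta f(s)}ds$.

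**Reduction to one parameter.** If the whole ray is good, except possibly its endpoint in $\mathcal X$, there is nothing to prove. Otherwise rescale $s$ so that the good part is $[0,r)$ and $y(r)=1-r$. Concavity gives $y(s)\le1-s$ for $s\ge r$.

Write $f(r)=mr$. Since $y-1\le f\le y$, we have $-1\le m\le(1-r)/r$. Concavity of $f$ and $f(0)\ge0$ give

$$f(s)\ge ms\quad(s\le r),\qquad f(s)\le\min\{ms,1-s\}\quad(s\ge r).$$

Hence the good mass is at least $G(m)$ and the remaining mass is at most $B(m)$, where

$$G(m)=\int_0^r s^{d-1}e^{\beta ms}\,ds,\qquad B(m)=\int_r^\infty s^{d-1}e^{\beta\min\{ms,1-s\}}\,ds.$$

For $m>-1$ the two lines cross at $s=1/(1+m)\ge r$.

**The bound $r^{d+1}$.** We claim that, for $m>-1$,

$$\int_0^r s^de^{\beta ms}\,ds\ \ge\ r^{d+1}\int_0^{1/(1+m)}z^de^{\beta mz}\,dz.\tag{2}$$

Substitute $s=rz/w$, where $w=1-mz>0$. This maps $[0,1/(1+m)]$ onto $[0,r]$, and $s^d\,ds=r^{d+1}z^dw^{-(d+2)}dz$. The logarithm of the ratio of the resulting integrand to the integrand on the right of (2) is

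$$-(d+2)\log w+\beta r\Big(\frac1w-1\Big)-\beta(1-w)=\beta\Big[(1-r)(w-1-\log w)+r\Big(w+\frac1w-2\Big)\Big].$$

Both terms in the bracket are nonnegative, which proves (2).

Put $Z=G+B$. Differentiating in $m$ shows that (2) is exactly the inequality $G'\ge r^{d+1}Z'$. It remains to check the endpoint $m=-1$.

Letting $m\downarrow-1$ in (2) and using Fatou's lemma shows that $[0,r]$ carries at least a share $r^{d+1}$ of $s^de^{-\beta s}ds$ on $(0,\infty)$. Multiplying the density by the decreasing function $1/s$ can only increase this share. Thus $G(-1)\ge r^{d+1}Z(-1)$, and so $G(m)\ge r^{d+1}Z(m)$ throughout the range.

**The bound $r^d/(28\sqrt d)$.** We have $\beta mr\le d+2$. For $s\le r$ this gives

$$e^{\beta m(s-r)}\ge e^{-(d+2)(1-s/r)}\ge(s/r)^{d+2},$$

so $G(m)\ge e^{\beta mr}r^d/(2d+2)$. For $s\ge r$,

$$\min\{ms,1-s\}\le\frac rs\,ms+\Big(1-\frac rs\Big)(1-s)\le mr+(1-r)(1-s).$$

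Using $\Gamma(d)\le e\,d^{d-1/2}e^{-d}$ and $(1+2/d)^d\ge3$, we obtain

$$B(m)\le e^{\beta mr}\,\frac{e^{d+2}\Gamma(d)}{(d+2)^d}\le e^{\beta mr}\frac{e^3}{3\sqrt d}.$$

Therefore $B/G\le27\sqrt d\,r^{-d}$, and $G/Z\ge r^d/(28\sqrt d)$.

Finally, $K$ independent draws contain no good point with probability at most $e^{-Kp(d,r)}$. □

## C Proof of Theorem 2

Let $n=d+1$. In this appendix $|x|$ is the sum of the coordinates of $x\in\mathbb R_+^n$. Take $f=0$ on the $d$-dimensional simplex

$$\mathcal X=\{x\in\mathbb R^n_+:|x|=n\},$$

and put $\ell=(1-r)n$. For $q\in\mathbb R^n_+$ with $0<|q|\le\ell$, define

$$y_q(x)=\frac{|q|}{n}\min_{i:\,q_i>0}\frac{x_i}{q_i}.$$

This function is concave, takes values in $[0,1]$, and equals 1 at $nq/|q|$. Moreover,

$$x\text{ is good for }y_q\ \Longrightarrow\ x_i>q_i\text{ for all }i\text{ with }q_i>0.\tag{3}$$

We first construct a random vector for which any fixed candidate can be excluded by a very small expected increase in one coordinate. We then apply a random increase that excludes all candidates at once with sufficient probability.

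The prior is modeled on a known decomposition: a standard exponential variable is the sum of a smaller exponential variable and an independent variable that is either zero or exponential (Gaver & Lewis, 1980; Verdú, 1996). We also use the following consequence of results of Rogozin and Ball.

**Fact** (Rudelson & Vershynin, 2015, Theorem 1.2). If $k$ independent real random variables have densities bounded by $L$, their sum has a density bounded by $L\sqrt{2/k}$.

**Lemma 1.** Let $\rho\in(0,1)$ and $\mu=(1-\rho)n\ge16$. There is a random vector $Q\in\mathbb R^n_+$ with $|Q|=\mu$, whose support $I$ has at most $2\mu$ elements, such that for every $x\in\mathcal X$,

$$\mathbb E\Big[\big(\min_{i\in I}(x_i-Q_i)\big)_+\Big]\le C_0\,\frac{\rho^n}{\mu},$$

where $C_0$ is an absolute constant.

*Proof.* Put $s=(1-\rho)/\rho$. Consider the sets $I\subset[n]$ whose size $m$ satisfies $|m-\mu|\le2\sqrt\mu$, so that $\mu/2\le m\le3\mu/2$. On the set of $q\ge0$ supported in $I$ with $|q|=\mu$, let $\nu_I$ be Lebesgue measure in any $m-1$ of the coordinates. Its total mass is $\mu^{m-1}/(m-1)!$.

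Let $Q$ have law $N^{-1}\sum_Is^{m}\nu_I$. The normalizing constant satisfies

$$N=\rho^{-n}e^{\mu}\sum_{|m-\mu|\le2\sqrt\mu}\mathbb P[\mathrm{Bin}(n,1-\rho)=m]\;\mathbb P[\mathrm{Poi}(\mu)=m-1]\ \ge\ c\,\frac{\rho^{-n}e^\mu}{\sqrt\mu}.\tag{4}$$

Indeed, the binomial probabilities sum to at least $3/4$ by Chebyshev's inequality, and each Poisson probability is at least $c/\sqrt\mu$ by Stirling's formula.

Fix $x$ and $I$. We may assume that $x_i>0$ for all $i\in I$, since otherwise $I$ contributes nothing. Let $W_i$, $i\in I$, be independent with densities

$$g_i(w)=\frac{se^{-sw}}{1-e^{-sx_i}},\qquad0\le w\le x_i.$$

If $0\le q_i\le x_i$ on $I$ and $|q|=\mu$, then $\prod_Ig_i(x_i-q_i)=s^me^{s\mu}/\prod_I(e^{sx_i}-1)$. Therefore

$$s^m\int\big(\min_I(x_i-q_i)\big)_+\,d\nu_I=e^{-s\mu}\,J_I\prod_I(e^{sx_i}-1),\tag{5}$$

where $J_I$ is the integral of $(\min_Iw_i)\prod_Ig_i(w_i)$ over the hyperplane $\sum_Iw_i=\sum_Ix_i-\mu$, taken in any $m-1$ coordinates.

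Let $L$ be a median of the numbers $g_i(0)$. Split $I$ into sets $I_1$ and $I_2$, each of size at least $\lfloor m/2\rfloor\ge\mu/5$, with $g_i(0)\ge L$ on $I_1$ and $g_i(0)\le L$ on $I_2$.

The hazard rate of $W_i$ is $s/(1-e^{-s(x_i-w)})\ge g_i(0)$. Hence $\mathbb E\min_{I_1}W_i\le1/(L\,\#I_1)$. Each $g_i$ is decreasing, so by the Fact the continuous density of $\sum_{I_2}W_i$ is at most $L\sqrt{2/\#I_2}$. Bound the minimum over $I$ by the minimum over $I_1$, and integrate over $I_2$ first. This gives

$$J_I\le\frac1{L\,\#I_1}\cdot L\sqrt{\frac2{\#I_2}}\le C\mu^{-3/2}.$$

The scale $L$ cancels, so the bound is uniform in $x$. Finally,

$$\sum_I\prod_I(e^{sx_i}-1)\le\prod_{i=1}^ne^{sx_i}=e^{sn},\qquad s(n-\mu)=\mu.$$

Summing (5) over $I$ gives at most $Ce^\mu\mu^{-3/2}$. Dividing by $N$ and using (4) proves the lemma. □

*Proof of Theorem 2.* **The case $\ell\ge42$.** Apply Lemma 1 with $\rho=r(1+21/n)$. Then $\mu=\ell-21r\ge\ell/2$ and $\rho^n\le e^{21}r^{d+1}$.

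Given $Q$, let $\xi_i$, $i\in I$, be independent exponential variables with mean $r/\ell$, and let $\xi_i=0$ outside $I$. The online metric is $y_{Q+\xi}$ if $|\xi|\le21r$, and $y_Q$ otherwise. This distribution does not depend on the design.

Fix candidates $x_1,\dots,x_K$. For each $k$, choose $i(k)\in I$ minimizing $x_{k,i}-Q_i$. Let $a_i$ be the largest value of $(x_{k,i}-Q_i)_+$ over those $k$ with $i(k)=i$, or zero if there is no such $k$. By (3), the list fails whenever $\xi\ge a$ coordinatewise and $|\xi|\le21r$.

Lemma 1 gives $\mathbb E|a|\le C_1Kr^{d+1}/\ell$ with $C_1$ absolute. Put $\Lambda=10C_1Kr^d$ and suppose that $\Lambda\le\ell$. By Markov's inequality, with probability at least $0.9$ we have $|a|\le\Lambda r/\ell\le r$. For such $Q$,

$$\mathbb P[\xi\ge a\mid Q]=e^{-\ell|a|/r}\ge e^{-\Lambda}.$$

Conditionally on $\xi\ge a$, the vector $\xi-a$ has the original law of $\xi$. Its sum has mean at most $2r$, so it is at most $20r$ with probability at least $0.9$. The list therefore fails with probability at least $0.81e^{-\Lambda}$.

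By averaging, the same bound holds for random lists. A design with failure probability at most $\delta\le1/2$ for every admissible metric must thus satisfy

$$\Lambda>\ell\qquad\text{or}\qquad\Lambda\ge\log(0.81/\delta)\ge\tfrac12\log(1/\delta).$$

Since $1+(1-r)d\le2\ell$, the claimed bound follows.

**The case $\ell<42$.** It suffices to show that $K\ge cr^{-d}$. If $r\ge1/2$, then $r^{-d}\le e^{2(1-r)d}\le e^{84}$, so $K\ge1$ is enough.

If $r<1/2$, then $d<84$. Take $q$ uniform on $\{q\ge0:|q|=\ell\}$. By (3), a fixed $x$ is good only if $q\in x-\{w\ge0:|w|=rn\}$, up to a null set. This event has probability at most $(r/(1-r))^d\le2^{84}r^d$. A union bound over the candidates finishes the proof. □

## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Theorem 1 gives the upper bound, and Theorem 2 gives the lower bound for $d<100$. Let $d\ge100$ and $H=d^{-1/2}$. Let $\mathcal X$ be the Euclidean ball of radius $1+H$, and let $f(x)=-(\|x\|-1)_+$.

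Draw $a$ with uniform direction and norm $1+h$, where $h$ is uniform on $[0,H]$. Put $y=f^{a,1-h}$. Since $1-h=f(a)+1$, we have $f\le y\le f+1$ and $y^*=1-h$.

Fix $x$ and put $h_0=\|x\|-1$. If $x$ is good, (1) gives $x=(1-t)a+tz$ with $t(1-h+g)<r$, where $g=-f(z)\in[0,H]$. Increase $t$ while moving $z$ toward $a$ so that $x$ stays fixed. At $t=1$ the expression $t(1-h+g)$ exceeds $r$, so by continuity we may assume that $t=r/(1-h+g)$. Then

$$|t-r|\le2rH,\qquad|h-h_0|\le\|x-a\|\le3r,\qquad\|x-(1-t)a\|\le t(1+g)\le\frac r{1-h}.$$

Since $r\le1/d$, every $a$ for which $x$ is good lies within distance

$$R=\frac{r\,(1+O(1/d))}{1-h_0}$$

of the segment $\{x/(1-t):|t-r|\le2rH\}$. The segment has length $O(rH)$, and $\kappa_{d-1}/\kappa_d=O(\sqrt d)$. These points $a$ therefore occupy a volume of at most

$$\kappa_dR^d+O(rH)\,\kappa_{d-1}R^{d-1}=O\big(\kappa_dr^d(1-h_0)^{-d}\big).$$

At such points the density of $a$ is

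$$\frac1{Hd\kappa_d(1+h)^{d-1}}=O\Big(\frac{(1+h_0)^{-d}}{\sqrt d\,\kappa_d}\Big).$$

If any such point exists, then $|h_0|\le H+3/d$, so $(1-h_0^2)^{-d}=O(1)$. Hence $x$ is good with probability $O(r^d/\sqrt d)$. A union bound over the candidates completes the proof. □

*Proof of Proposition 2.* We use a standard net and union bound. Normalize $\max f=0$, and put $\eta=r/(3d+6)$ and $S=\{f\ge-1\}$. Then $y^*\in[0,1]$, $x^*\in S$, and $y\ge y^*-2$ on $S$.

By John's theorem, after an affine change of coordinates $S$ contains the unit ball and lies in the ball of radius $d$. Take an $\eta$-net of $S$ with at most $(1+2d/\eta)^d$ points. It contains a point $a\in(1-\eta)x^*+\eta S$, and concavity gives $y(a)\ge y^*-2\eta$.

Let $\lambda=\eta\lfloor y(a)/\eta\rfloor$. Then $f\le f^{a,\lambda}\le y\le f+1$ and $\max f^{a,\lambda}\ge y^*-3\eta$. A point that is good for $f^{a,\lambda}$ with margin $r-3\eta$ is therefore good for $y$ with margin $r$.

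As $y$ varies, at most $(1+2d/\eta)^d(4+1/\eta)$ functions $f^{a,\lambda}$ arise. Apply Theorem 1 with margin $r-3\eta$ to each, noting that $p(d,r-3\eta)\ge p(d,r)/e$. By a union bound, some list of the stated size succeeds for all of them. □

## E Proof of Theorem 3

Let $u\in(0,1)$ solve $r=2u^2/(1+u)$. Direct substitution gives

$$\theta=\frac{1-u}{1+u},\quad b=u^2,\quad1+r-\theta=2u,\quad r-u^2=b\theta,\quad u-r=u\theta,\quad1-r=(1+2u)\theta.\tag{6}$$

Normalize $\max f=0$ and write $S(g)=\{f\ge-g\}$.

**Proof of (a).** Put $h=-f(x^*)$. Since $0\le y^*\le1-h$, we have $h\in[0,1]$. For $t\in(0,1]$ and $g>0$, concavity shows that on the set $A=(1-t)x^*+tS(g)$,

$$y\ge y^*-t(1-h+g),\qquad f\ge-(1-t)h-tg.$$

In each of three cases we choose $t$ and $g$ so that $A\subset S(\theta)$, almost every point of $A$ is good, and $\mathrm{Vol}(A)\ge b^d\,\mathrm{Vol}(S(\theta))$.

*Case 1: $h\le\theta$.* Take $t=b$ and $g=\theta$. Then $t(1-h+g)\le b(1+\theta)=r$, and all three properties hold.

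*Case 2: $h+r-\theta>1$.* Take $t=1$ and $g=\theta$. Then $1-h+g<r$, so all of $S(\theta)$ is good.

*Case 3: $h>\theta$ and $h+r-\theta\le1$.* Take $t=h+r-\theta$ and $g=r/t-(1-h)$. Since $t+(1-h)=2u$, we have $t(1-h)\le u^2$. Therefore

$$tg=r-t(1-h)\ge b\theta>0.$$

Also $t(1-h+g)=r$ and $(1-t)h+tg=\theta$. The second identity and $h>\theta$ imply $g\le\theta$. Contracting $S(\theta)$ toward a maximizer of $f$ gives $\mathrm{Vol}(S(g))\ge(g/\theta)^d\,\mathrm{Vol}(S(\theta))$. Hence

$$\frac{\mathrm{Vol}(A)}{\mathrm{Vol}(S(\theta))}\ge\Big(\frac{tg}{\theta}\Big)^d\ge b^d.$$

**Proof of (b).** Write points as $(w,v)\in\mathbb R\times\mathbb R^{d-1}$ and put $H=1-r=(1+2u)\theta$. Let

$$\mathcal X=\{(w,v):\ \|v\|\le w,\ \ w+2u\|v\|\le H\},\qquad f(w,v)=-w.$$

This is a double cone with its rim at $w=\|v\|=\theta$. For $g\le\theta$ we have $\mathrm{Vol}(S(g))=\kappa_{d-1}g^d/d$. Define

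$$y_1=f+1-\frac{w+2u\|v\|}{H},\qquad y_2=f+\min\Big\{1,\frac{w-\|v\|}{1-u}\Big\}.$$

Both functions are concave and lie between $f$ and $f+1$. Write the threshold as $\tau=-z\theta$ with $z>0$.

*Case 1: $z^d\ge1/e$.* The maximum of $y_1$ is 1, attained at the origin. Its good set is a double cone with axis length $rH/(1+H)$ and rim radius $r\theta/(1+\theta)=b\theta$. Its volume divided by $\mathrm{Vol}(S(\theta))$ is

$$b^{d-1}\frac{rH}{(1+H)\theta}=b^d\,\frac{1+\theta}{1+H}\,(1+2u)\le3b^d.$$

Since $\mathrm{Vol}(S(z\theta))\ge\mathrm{Vol}(S(\theta))/e$, the success probability under $y_1$ is at most $3eb^d<9b^d$.

*Case 2: $z^d<1/e$.* The maximum of $y_2$ is $u$. It is attained at $(1-u,0)$, which lies in $\mathcal X$ because $r\le u$. By (6), every good point satisfies

$$\|v\|<u\,\big(w-(1-u)\theta\big).$$

The fraction of $S(z\theta)$ inside this cone is

$$\frac{u^{d-1}(z-1+u)_+^d}{z^d}=\frac{b^d}{u}\left(\frac{(1-(1-z)/u)_+}{z}\right)^d\le\frac{b^d}{u}\,z^{d(1/u-1)}\le\frac{b^d}{u}\,e^{1-1/u}\le b^d.$$

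The first inequality is Bernoulli's inequality $z^{1/u}\ge1-(1-z)/u$. The last uses $xe^{1-x}\le1$ with $x=1/u$. □

## F Proof of Corollary 1

By Theorem 2, success with probability $1/2$ requires $r\ge(c/K)^{1/d}$. By Theorem 1, the value $r=(28\sqrt d/K)^{1/d}$ suffices if it is below 1. Otherwise the bound $D_{\mathrm{opt}}\le\varepsilon$ is at least as strong. This proves the first formula.

For a single threshold, Theorem 3(a) shows that $Kb^d\ge1$ suffices, and Theorem 3(b) shows that $9Kb^d\ge1/2$ is necessary. The critical value is therefore $b=K^{-1/d}(1+O(1/d))$. By (6),

$$r=\frac{2b}{1+\sqrt b},\qquad\theta=\frac{1-\sqrt b}{1+\sqrt b}.$$

The first identity gives the formula for $D_{\mathrm{thr}}$. Substituting $b=K^{-1/d}$ into the second gives $\theta=\tanh(\log K/(4d))$. □
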